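# On Non-Conjugate Sparse Variational Methods and a Smoothness Threshold for Their Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational Gaussian process approximations are known to converge to the posterior in regression with Gaussian noise. The corresponding question for non-conjugate likelihoods has remained open. We answer it for logistic and probit classification, Poisson regression and log Gaussian Cox processes, with a Matérn prior of smoothness $\nu$ in $D$ dimensions. With $n$ observations and $M$ optimally placed inducing points, the Kullback–Leibler divergence between the approximating and posterior processes tends to zero if and only if $\nu>D/2$ and $M\gg n^{D/2\nu}$. Its exact order is then
$$nM^{-2\nu/D}+n^{(D-2\nu)/(D+2\nu)}.$$
The second term is a floor for every Gaussian approximation, sparse or not, and it diverges when $\nu<D/2$. We also show that $O(\log^D n)$ inducing points suffice for the squared exponential kernel.

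## 1 Introduction

The inducing point method of Titsias (2009), in the form given by Hensman et al. (2015a), is a standard way to fit Gaussian process models with non-Gaussian likelihoods. It makes two approximations. The posterior is updated only through finitely many function values, and the distribution of those values is taken to be Gaussian. In regression the second approximation costs nothing. We show that for other likelihoods it decides whether the method converges.

Let $P$ be a centred Gaussian process prior on the continuous functions on $\Omega=[0,1]^D$. Let $\Phi(f)$ be the negative log likelihood, so that the posterior $\Pi$ has density proportional to $e^{-\Phi}$ with respect to $P$. A sparse approximation $Q$ draws the values $f_Z$ at a finite set $Z\subset\Omega$ from some distribution $q$, and draws the rest of the function from the prior conditional. Matthews et al. (2016) showed that the usual variational objective is a divergence between processes, including for Cox likelihoods, which depend on the whole function. We use this in the form
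$$\mathrm{KL}[Q\|\Pi]=F(Q)-F(\Pi),\qquad F(Q):=\mathrm{KL}[Q\|P]+\mathbb E_Q\Phi. \tag{1}$$
Thus $\mathrm{KL}[Q\|\Pi]$ is also the gap between the log marginal likelihood and its variational lower bound.

We study three infima of this divergence, each taken after the data are seen:

- $\mathcal K_M$, over all $Z$ with $|Z|\le M$ and all Gaussian $q$;
- $\mathcal K_M^{\rm free}$, over the same $Z$ and arbitrary $q$, as in Hensman et al. (2015b);
- $\mathcal K_\infty$, over all Gaussian processes $Q$.

Clearly $\mathcal K_M\ge\max(\mathcal K_M^{\rm free},\mathcal K_\infty)$. The question is whether $\mathcal K_M\to0$ as the data grow, and how many inducing points this takes.

The closest earlier work is that of Burt et al. (2019, 2020). They bound the divergence for Gaussian noise and propose non-conjugate likelihoods as a problem for future research. The contraction rates of Nieman et al. (2022) and the two-sided bounds of Xun (2026) also concern Gaussian noise. For parametric models with $d$ parameters, the role of $d^2/n$ and of third derivatives in Gaussian approximation is established by Katsevich and Rigollet (2024) and Katsevich (2023). Spokoiny (2023) treats the Laplace approximation using an effective dimension $d$, under a condition of the type $d^3\ll n$. Our results concern the infinite dimensional posterior and account for sparsity. The lower bounds hold against all Gaussian processes and all data dependent inducing points.

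We begin with a scalar calculation that explains the threshold. We then state the results, collect some estimates, and prove the upper and lower bounds. Examples follow.

## 2 The case of a single function value

This section is motivation and is not used in the proofs. Observe a Poisson count $y\ge1$ with mean $e^t$, under a flat prior on $t$. The best Gaussian approximation has variance $1/y$, and its divergence from the posterior is
$$\log\Gamma(y)-(y-\tfrac12)\log y+y-\tfrac12\log 2\pi\sim\frac1{12y}.$$

A Matérn posterior resolves about $d=n^{D/(2\nu+D)}$ regions, each holding about $n/d$ observations. If the regions were independent, each would contribute order $d/n$, for a total of $d^2/n$. This vanishes exactly when $\nu>D/2$. The proofs must deal with the dependence between regions and with a likelihood whose curvature is not bounded below.

## 3 The case of a stochastic process

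### 3.1 Models and assumptions

The prior has a Matérn kernel $k$ with smoothness $\nu>0$ and fixed hyperparameters. Its reproducing kernel Hilbert space $H$ has a norm $\|\cdot\|$ equivalent to the Sobolev norm of order $\nu+D/2$ (Wendland, 2005, Chapter 10). Put
$$\beta=1+2\nu/D,\qquad d=n^{1/\beta},\qquad\text{so that}\qquad d^2/n=n^{(D-2\nu)/(D+2\nu)}.$$
For a finite signed measure $\rho$ we write $\rho(v)=\int v\,\mathrm d\rho$. We identify $\rho$ with its representer in $H$, which defines $\|\rho\|$. The measure with density $a$ with respect to $m$ is written $am$.

Our likelihoods all have the form
$$\Phi(f)=\int b_x(f(x))\,m(\mathrm dx)-Y(f),\qquad m(\Omega)=n.$$

- **Classification.** The inputs are distinct, $m=\sum_i\delta_{x_i}$, $Y=0$ and $b_{x_i}(t)=-\log p(y_it)$. Here $y_i=\pm1$ and $p$ is the logistic or normal distribution function.
- **Poisson regression.** Here $m=\sum_i\delta_{x_i}$, $Y=\sum_iy_i\delta_{x_i}$ and $b_x(t)=e^t$.
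- **Log Gaussian Cox process.** The intensity is $ne^f$. Here $m$ is $n$ times Lebesgue measure, $Y$ is the observed point pattern and $b_x(t)=e^t$.

The data are generated from the likelihood at a continuous function $f_0$. Let $\kappa(t)$ be the expectation of $b_x'''(t)$ when the true value at $x$ is $t$. We assume the following, for some constant $C_0$.

**(A1)** Every axis-parallel cube $R\subset\Omega$ of volume $|R|\ge(\log n)^2/n$ satisfies $n|R|/C_0\le m(R)\le C_0n|R|$.

**(A2)** There is $g=g_n\in H$ with $\|g\|_\infty\le C_0$ and $\|g\|^2+m((g-f_0)^2)\le C_0d$.

**(A3)** The function $\kappa\circ f_0$ is not identically zero.

Assumption (A1) is automatic for the Cox process. It holds with probability tending to one for independent inputs with a density bounded above and below. We condition on the inputs throughout.

Assumption (A2) holds for $\nu$-Hölder $f_0$, by smoothing at scale $d^{-1/D}$. For large $C_0$ it also holds with probability close to one when $f_0\sim P$. To see this, take $g$ to be the conditional mean given the values on the grid of Lemma 1(ii) with $M=\lceil d\rceil$, and apply Markov's inequality.

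Assumption (A3) is automatic in the two Poisson models. In classification $\kappa$ is analytic, with $\kappa'(0)=-1/8$ for the logistic link and $\kappa'(0)=(32/\pi-12)/(2\pi)$ for the probit link. Its zeros are therefore isolated, and every non-constant $f_0$ satisfies (A3).

We say that a bound holds *with high probability* if, for each $\eta>0$, it holds with probability at least $1-\eta$ for all large $n$. Constants $c,C$ may depend on $\eta$, the model, $f_0$ and $C_0$, but not on $n$ or $M$. We write $\asymp$ for equality up to such constants.

### 3.2 The convergence theorems

**Theorem 1.** *For every $\nu>0$, with high probability, $\mathcal K_\infty\ge c\,d^2/n$. The matching bound $\mathcal K_\infty\le C\,d^2/n$ holds with high probability for every $\nu>0$ in the logistic, Poisson and Cox models, and for $\nu\ge D/2$ in the probit model.*

**Theorem 2.** *Let $d\le M\le n/(\log n)^3$. For every $\nu>0$, with high probability, $\mathcal K_M^{\rm free}\ge c\,nM^{-2\nu/D}$. If $\nu\ge D/2$ then, with high probability,*
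$$\mathcal K_M^{\rm free}\asymp nM^{-2\nu/D},\qquad \mathcal K_M\asymp nM^{-2\nu/D}+d^2/n.$$
*A regular grid of inducing points attains both orders.*

The two terms balance at $M=d^2$. When $\nu>D/2$, both $d^2$ and $n^{D/2\nu}$ lie well inside the permitted range of $M$. Monotonicity in $M$ and Theorem 1 then extend the formula for $\mathcal K_M$ to all $M\ge d$. They also give the following answer to our question.

**Corollary.** *In all four models, and for any sequence $M_n$, we have $\mathcal K_{M_n}\to0$ in probability if and only if $\nu>D/2$ and $M_n/n^{D/2\nu}\to\infty$.*

## 4 Preliminary estimates

### 4.1 The likelihood

Write $\Delta_x(t,t_0)=b_x(t)-b_x(t_0)-b_x'(t_0)(t-t_0)$. Each $b_x$ is smooth with $b_x''>0$, and either $b_x''\le1$ or $b_x=\exp$. Considering $|t-t_0|\le1$ and $|t-t_0|>1$ separately gives, uniformly for $t_0$ in a bounded interval,
$$\Delta_x(t,t_0)\ge c\min\{(t-t_0)^2,|t-t_0|\},\tag{2}$$
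$$|b_x'(t)-b_x'(t_0)|\le C\big(\Delta_x(t,t_0)^{1/2}+\Delta_x(t,t_0)\big),\tag{3}$$
$$b_x''(t+u)\le Ce^{|u|}\big(1+\Delta_x(t,t_0)\big).\tag{4}$$
By (2) there is $\epsilon_0>0$ such that
$$|a|\,|t-t_0|\le\tfrac12\Delta_x(t,t_0)+Ca^2\qquad\text{whenever }|a|\le\epsilon_0.\tag{5}$$

Define $B(f)=m(\Delta(f,f_0))$ and the score $N=Y-b'(f_0)m$. Then
$$\Phi(f)=\Phi(f_0)+B(f)-N(f-f_0).$$
The score is centred and independent over disjoint sets. For deterministic $v$,
$$\mathbb EN(v)^2\asymp m(v^2),\qquad \log\mathbb Ee^{N(v)}\le Cm(v^2)\ \text{ if }\|v\|_\infty\le1.\tag{6}$$
The second bound is Hoeffding's lemma in classification. In the Poisson models its left side equals $m((e^v-1-v)e^{f_0})$.

### 4.2 The prior

Divide $\Omega$ into $J$ equal cubes, called cells. We use the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. It provides on each cell $R$ a linear map $T_R$ into polynomials of bounded degree such that
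$$\sup_R|v-T_Rv|^2\le CJ^{1-\beta}|v|_R^2,\qquad\sum_R|v|_R^2\le C\|v\|^2.\tag{7}$$
Here $|v|_R$ is the Sobolev seminorm of order $\nu+D/2$ on $R$.

Divide each cell into $L^D$ equal subcells and choose any point $z$ in each. For a large fixed $L$, Markov's inequality for polynomials gives $\sup_R|T_Rv|\le2\max_{z\in R}|T_Rv(z)|$. Hence
$$\sup_Rv^2\le C\Big(J^{1-\beta}|v|_R^2+\max_{z\in R}v(z)^2\Big).\tag{8}$$

Fix a smooth bump with values in $[0,1]$, supported inside the open unit cube and equal to one on $[\frac14,\frac34]^D$. Let $\psi_j$ be its rescaling to the $j$th cell. For a finite set $Z$, let $r(Z)$ be the least number $r$ such that
$$\|v\|_\infty^2+\frac dn\,m(v^2)\le r\|v\|^2\qquad\text{for all }v\in H\text{ vanishing on }Z.\tag{9}$$

**Lemma 1.**

*(i) For $0<t\le1$ and $v\in H$, we have $\|v\|_\infty^2\le C(tn)^{1/\beta-1}\big(\|v\|^2+t\,m(v^2)\big)$.*

*(ii) For $d\le M\le n/(\log n)^3$, some regular grid with at most $M$ points has $r(Z)\le CM^{1-\beta}$.*

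*(iii) For all real coefficients, $\|\sum_j\alpha_j\psi_j\|^2\le CJ^{\beta-1}\sum_j\alpha_j^2$.*

*Proof.* Part (i) is immediate if $tn\le1$. Otherwise take $J\asymp(tn)^{1/\beta}$. By (A1) each subcell contains a point with $v(z)^2\le C(J/n)m(v^2)$, and (8) applies.

For (ii), take the centres of the subcells, with $J\asymp M$ and $JL^D\le M$. If $v$ vanishes there, then $\sum_R\sup_Rv^2\le CM^{1-\beta}\|v\|^2$. Now use $m(R)\le Cn/M$.

For (iii), disjointness of supports bounds the squared Sobolev norm of integer order $l$ by $CJ^{2l/D-1}\sum_j\alpha_j^2$. Interpolate to $l=\nu+D/2$. ∎

Let $U$ be $H$ or a finite dimensional subspace of $H$. Let $\gamma_U$ be its standard Gaussian measure, with $\gamma_H=P$. For a bounded weight $w\ge0$, tilting $\gamma_U$ by $\exp(-m(wX^2)/2)$ gives a centred Gaussian process $X$ with
$$\operatorname{Var}X(x)\le\sigma_w^2(x):=\sup_{v\in H\setminus\{0\}}\frac{v(x)^2}{\|v\|^2+m(wv^2)}.\tag{10}$$
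If $w\ge c$, Lemma 1(i) gives $\sigma_w^2\le Cd/n$.

**Lemma 2.** *Let $\tilde\gamma_U$ be the tilt with $w=1$. If $\|u\|_\infty\le C$, then*
$$\mathrm{KL}[\tilde\gamma_U\|\gamma_U]+\mathbb E_{\tilde\gamma_U}m(\Delta(u+X,u))\le Cd.$$

*Proof.* Differentiating the normalizer along the constant weights $w=t$ gives
$$\mathrm{KL}[\tilde\gamma_U\|\gamma_U]\le-\log\mathbb E_{\gamma_U}e^{-m(X^2)/2}\le\tfrac12\int_0^1m(\sigma_t^2)\,\mathrm dt\le C\int_0^1n(tn)^{1/\beta-1}\mathrm dt\le Cd.$$
By (4), $\Delta(u+X,u)\le CX^2e^{|X|}$, whose expectation is at most $Cd/n$. ∎

### 4.3 Good approximations lie near the truth

Let $\hat f$ be the unique minimizer of $\Phi(v)+\frac12\|v\|^2$ over $H$.

**Lemma 3.** *The following hold with high probability.*

*(i) $\|\hat f\|^2+B(\hat f)\le Cd$. If $\beta\ge2$, then also $\|\hat f\|_\infty\le C$.*

*(ii) Every $Q$ with $\mathrm{KL}[Q\|\Pi]\le d$ satisfies $\mathbb E_QB(f)\le Cd$.*

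*Proof.* We first split the score into a small density and a measure of controlled norm. Equip $H$ with the norm $\|v\|_n^2=\|v\|^2+m(v^2)$, and let $G_x$ represent evaluation at $x$ in this norm. Lemma 1(i) gives $\|G_x\|_n\le\sigma$ and $\|G_x\|_\infty\le\sigma^2$, where $\sigma^2=Cd/n$.

The representer of $N$ in this norm is $a_0(x)=N(G_x)$. Summing (6) over an orthonormal basis gives
$$\mathbb E\|a_0\|_n^2\le C\int G_x(x)\,m(\mathrm dx)\le Cd.$$
Applying (6) to $\pm G_x/\sigma$ gives $\mathbb Ee^{|a_0(x)|/\sigma}\le C$. Let $a$ be $a_0$ clipped to $[-\epsilon_0,\epsilon_0]$. Then $\mathbb E\,m(|a_0-a|)\le Cne^{-\epsilon_0/\sigma}\to0$.

In the original norm of $H$, the measure $N-a_0m$ has representer $a_0$. So, with high probability,
$$N=am+\rho,\qquad |a|\le\epsilon_0,\qquad m(a^2)+\|\rho\|^2\le Cd.$$
Now $\Phi(f)-\Phi(g)=B(f)-B(g)-N(f-g)$. By (A2), each of $B(g)$, $|m(a(f_0-g))|$ and $|\rho(g)|$ is at most $Cd$. Applying (5) to $m(a(f-f_0))$, we obtain for every continuous $f$
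$$\Phi(f)\ge\Phi(g)+\tfrac12B(f)-\rho(f)-Cd.\tag{11}$$

Comparing $\hat f$ with $g$ now gives $\frac12B(\hat f)+\frac12\|\hat f\|^2-\|\rho\|\|\hat f\|\le Cd$, which proves the first claim. Put $S=\|\hat f-g\|_\infty$. By (2) and (A2), $m((\hat f-g)^2)\le C(1+S)d$. Lemma 1(i) then gives $S^2\le C(1+S)d^2/n$. This bounds $S$ when $\beta\ge2$, since then $d^2\le n$.

For (ii), the Gibbs variational inequality gives $\mathbb E_Q\rho(f)\le\mathrm{KL}[Q\|P]+\frac12\|\rho\|^2$. By (11),
$$F(Q)\ge\Phi(g)+\tfrac12\mathbb E_QB-Cd.$$
Evaluating $F$ at the law of $g+X$, with $X\sim\tilde\gamma_H$, gives $F(\Pi)\le\Phi(g)+Cd$ by Lemma 2. Since $F(Q)\le F(\Pi)+d$, the claim follows. ∎

## 5 Upper bounds

### 5.1 A transport inequality controls the marginal likelihood

The first order condition says that $\hat f$ is the representer of $Y-b'(\hat f)m$. Define
$$\hat b_x(u)=\Delta_x(\hat f(x)+u,\hat f(x)),\qquad A(v)=m(\hat b(v))\ge0.$$
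By the Cameron–Martin formula, the law of $f-\hat f$ under $\Pi$ is $e^{-A}P/\mathcal Z$, where $\mathcal Z=\mathbb E_Pe^{-A}$.

Given $Z$, let $U=\operatorname{span}\{k(\cdot,z):z\in Z\}$. Its orthogonal complement consists of the functions vanishing on $Z$, and we mark projection onto that complement by $\perp$. A prior draw splits into independent parts $f_U\sim\gamma_U$ and $f^\perp$, with $\operatorname{Var}f^\perp(x)\le r(Z)$.

Let $X$ have law $q=e^{-\Psi}\gamma_U$, independently of $f^\perp$. We take $\Psi$ smooth and convex, with $\nabla\Psi$ of at most exponential growth. The law $Q$ of $\hat f-\hat f^\perp+X+f^\perp$ is then a sparse approximation with inducing points $Z$.

We use the following known inequality (Otto and Villani, 2000; Cordero-Erausquin, 2002; Ambrosio et al., 2008, Chapter 10). Let $\gamma$ be a finite dimensional standard Gaussian, let $\mu=e^{-\Psi}\gamma$ with $\Psi$ as above, and let $\mathrm{KL}[\pi\|\gamma]<\infty$. The optimal quadratic coupling $(v,v')$ of $\mu$ and $\pi$ satisfies
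$$\mathrm{KL}[\pi\|\gamma]\ge\mathrm{KL}[\mu\|\gamma]-\mathbb E\langle\nabla\Psi(v),v'-v\rangle+\tfrac12\mathbb E\|v'-v\|^2.\tag{12}$$
From it we derive a modified logarithmic Sobolev inequality in the spirit of Bobkov and Ledoux (2000). It requires no uniform lower bound on the curvature of the likelihood.

**Lemma 4.** *Suppose that a function $s_X$ and a number $\Gamma(X)$, both measurable in $X\in U$, satisfy*
$$A(v)\ge A(X)+m(s_X(v-X))-\Gamma(X)\qquad\text{for all continuous }v.\tag{13}$$
*Then*
$$\mathrm{KL}[Q\|\Pi]\le\tfrac12\|\hat f^\perp\|^2+\mathbb E\big[A(X+f^\perp-\hat f^\perp)-A(X)\big]+\mathbb E\Gamma(X)+\tfrac12\mathbb E\|s_Xm-\nabla\Psi(X)\|^2.\tag{14}$$

*Proof.* We may assume that the right side is finite. After recentring,
$$\mathrm{KL}[Q\|\Pi]=\mathrm{KL}[q\|\gamma_U]+\tfrac12\|\hat f^\perp\|^2+\mathbb EA(X+f^\perp-\hat f^\perp)+\log\mathcal Z.\tag{15}$$
Take a finite dimensional subspace $V\supset U$ of $H$, and put $\mathcal Z_V=\mathbb E_{\gamma_V}e^{-A}$. Apply (12) to $\mu=q\otimes\gamma_{V\ominus U}$ and $\pi=e^{-A}\gamma_V/\mathcal Z_V$, writing $X$ for the projection of $v$ onto $U$.

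We have $-\log\mathcal Z_V=\mathrm{KL}[\pi\|\gamma_V]+\mathbb EA(v')$. Bound $A(v')$ by (13), and note that $\mathbb E\,m(s_X(v-X))=0$. This gives
$$-\log\mathcal Z_V\ge\mathrm{KL}[q\|\gamma_U]+\mathbb E[A(X)-\Gamma(X)]+\mathbb E\big[\langle s_Xm-\nabla\Psi(X),v'-v\rangle+\tfrac12\|v'-v\|^2\big].$$
The last bracket is at least $-\frac12\|s_Xm-\nabla\Psi(X)\|^2$.

Let $V$ increase along an orthonormal basis of $H$. The corresponding Gaussian series converges uniformly almost surely, so $\mathcal Z_V\to\mathcal Z$ by bounded convergence. Substitution in (15) proves (14). ∎

### 5.2 Smooth priors

**Proposition 5.** *Let $\beta\ge2$, and let $Z$ be deterministic with $r=r(Z)\le Cd/n$. With high probability, some sparse approximation on $Z$ has divergence at most $Cnr$, and some Gaussian one has divergence at most $C(nr+d^2/n)$.*

*Proof.* We work on the event of Lemma 3, so $\hat f$ is bounded and $m((\hat f-f_0)^2)\le Cd$.

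*The cost of sparsity.* For a unit vector $v\in U^\perp$, the first order condition and (9) give
$$\langle\hat f,v\rangle=N(v)-m\big((b'(\hat f)-b'(f_0))v\big)\le\|N^\perp\|+C\sqrt d\sqrt{nr/d}.$$
By (6), $\mathbb E\|N^\perp\|^2\le Cnr$. Hence, with high probability,
$$\|\hat f^\perp\|^2\le Cnr,\qquad m((\hat f^\perp)^2)\le Cnr,\qquad\|\hat f^\perp\|_\infty^2\le Cnr^2\le C.$$

Suppose for now that $\mathbb EA(X)^2\le Cd^2$. Put $W=\|(\hat b'(X)m)^\perp\|$. By (3) and (9),
$$W\le C\sqrt{A(X)nr/d}+CA(X)\sqrt r.$$
Since $d^2\le n$, this gives $\mathbb EW^2\le Cnr$. Taylor's formula, (4) and the independence of $f^\perp$ then give
$$\mathbb E\big[A(X+f^\perp-\hat f^\perp)-A(X)\big]\le\|\hat f^\perp\|\,\mathbb EW+C\,\mathbb E\,m\big((r+(\hat f^\perp)^2)(1+\hat b(X))\big)\le Cnr.$$
The last step uses $rd\le C$. So the first two terms of (14) total at most $Cnr$. We now make two choices of $q$ and check the moment condition for each.

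*Arbitrary $q$.* Take $q\propto e^{-A}\gamma_U$. Lemma 2 and the Gibbs inequality show that its normalizer is at least $e^{-Cd}$. Thus $q(A>t)\le e^{Cd-t}$, and $\mathbb EA(X)^2\le Cd^2$. By convexity, (13) holds with $s_X=\hat b'(X)$ and $\Gamma=0$. The last term of (14) is $\frac12\mathbb EW^2\le Cnr$.

*Gaussian $q$.* Put $w=b''(\hat f)$, which is bounded above and below, and take $q\propto e^{-m(wX^2)/2}\gamma_U$. By (10), $\operatorname{Var}X(x)\le Cd/n$. Since $\hat b(X)\le CX^2e^{|X|}$, Minkowski's inequality gives $\mathbb EA(X)^2\le Cd^2$.

For a small constant $\epsilon$, set $s_X=wX\mathbf 1\{|X|\le\epsilon\}$. At a point where $|X|\le\epsilon$ we have $|s_X-\hat b'(X)|\le CX^2$. Inequality (5), with base point $\hat f+X$, then gives for every real $u$
$$\hat b(u)\ge\hat b(X)+s_X(u-X)-CX^4.$$
At a point where $|X|>\epsilon$ we have $s_X=0$ and $\hat b(u)\ge0\ge\hat b(X)-CX^4e^{|X|}$. So (13) holds with
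$$\Gamma(X)=C\,m(wX^4e^{|X|}),\tag{16}$$
whose expectation is at most $Cd^2/n$.

Finally, $\nabla\Psi(X)$ is the projection of $wXm$ onto $U$. Therefore
$$s_Xm-\nabla\Psi(X)=(wXm)^\perp-wX\mathbf 1\{|X|>\epsilon\}m.\tag{17}$$
By (9), the first term has expected squared norm at most $C(nr/d)\,\mathbb E\,m(X^2)\le Cnr$. By the Gaussian tail bound, the second has expected squared norm at most $Cn^2e^{-cn/d}\le Cd^2/n$. ∎

With Lemma 1(ii), this proves the upper bounds of Theorem 2. By (8), $r(Z)\to0$ as the grid is refined at fixed $n$. This proves the upper bound of Theorem 1 for $\nu\ge D/2$.

### 5.3 Rough priors

Now let $1<\beta<2$ and exclude the probit model. We no longer have a bound on $\|\hat f\|_\infty$ that is uniform in $n$. However, $|b'''|\le b''$, so $b''(t+u)/b''(t)\in[e^{-|u|},e^{|u|}]$. Dividing the pointwise argument above by $w=b''(\hat f)$ shows that (16) remains valid, with absolute constants.

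Fix the data and refine $Z$ to a dense set. Then $\|\hat f^\perp\|$ and $r(Z)$ tend to zero, while $\operatorname{Var}X(x)\le\sigma_w^2(x)\le k(x,x)$. The first two terms of (14) therefore vanish, as does the contribution of the first term of (17). Hence
$$\mathcal K_\infty\le C\,m(w\sigma_w^4)+C\,m(w)^2\exp(-c/\|\sigma_w^2\|_\infty).\tag{18}$$
On the event of Lemma 3, inequality (4) gives $m(w)\le Cn$.

Consider a partition into $J\le Cd$ cells. Call a cell *good* if it contributes at most $c_0n/J$ to $B(\hat f)$, and *bad* otherwise. For small $c_0$, (2) and (A1) show that $|\hat f-f_0|\le1$ on at least half the mass of each subcell of a good cell. There $w\ge c$, so (8) gives
$$\sigma_w^2\le C(J^{1-\beta}+J/n)\qquad\text{on good cells}.$$

First take $J$ to be a small multiple of $n/d$. Since $B(\hat f)\le Cd$, every cell is good. Thus $\|\sigma_w^2\|_\infty\le n^{-c}$, and the second term of (18) is negligible.

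Next take $J\asymp d$. The good cells contribute at most $Cd^2/n$ to $m(w\sigma_w^4)$, and there are at most $Cd^2/n$ bad cells. We claim that every cell satisfies
$$\int_Rw\sigma_w^2\,\mathrm dm\le C+C\frac dn\int_Rw\,\mathrm dm.\tag{19}$$

To prove this, let $(\phi_l)$ be an orthonormal basis of $H$ for the norm in (10), so that $\sigma_w^2=\sum_l\phi_l^2$. Split each $\phi_l$ orthogonally in $L^2(R,wm)$ into a polynomial of the degree used in (7) and a remainder. The map to the polynomial part is a contraction of bounded rank, so the squared norms of these parts sum to at most $C$. Each remainder has norm at most that of $\phi_l-T_R\phi_l$. By (7), $\sum_l(\phi_l-T_R\phi_l)(x)^2\le Cd/n$, since this sum is the squared norm of the functional $v\mapsto(v-T_Rv)(x)$. This proves (19).

By (4), the bad cells have total $wm$-mass at most $Cd$. Summing (19) over them, and using $\sigma_w^2\le C$, bounds their contribution to $m(w\sigma_w^4)$ by $Cd^2/n$. This completes the upper bound of Theorem 1. ∎

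## 6 Lower bounds

By (1), $\mathrm{KL}[Q\|\Pi]\ge F(Q)-F(Q')$ for any $Q'$. It is therefore enough to improve on $Q$. Throughout this section $\nu>0$ is arbitrary. Both target rates are at most $d$, so we may assume $\mathrm{KL}[Q\|\Pi]\le d$. Lemma 3 then gives
$$\mathbb E_QB(f)\le Cd.\tag{20}$$

### 6.1 Every Gaussian approximation pays for the missing skewness

Let $Q$ minimize the divergence among Gaussian processes. A minimizer exists because the divergence has weakly compact sublevel sets and the Gaussian measures are weakly closed (see Pinski et al., 2015). We use twice the standard fact that the divergence between processes is the increasing limit of the divergences between their marginals along a dense sequence of points.

*The covariance of $Q$ is not too small.* Let $\|\cdot\|_Q$ be the reproducing kernel norm of its covariance, and put $w(x)=\mathbb E_Qb_x''(f(x))$. For $v\in H$, add $t\xi v$ to $f$, where $\xi$ is an independent standard normal variable. By the finite dimensional Gaussian formula and passage to the limit, this changes $F$ by
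$$\tfrac12t^2\|v\|^2-\tfrac12\log(1+t^2\|v\|_Q^2)+\tfrac12t^2m(wv^2)+o(t^2).$$
The change is non-negative, so
$$\|v\|_Q^2\le\|v\|^2+m(wv^2).\tag{21}$$
This is one side of the stationarity condition of Opper and Archambeau (2009).

*Auxiliary variables.* By (A3) there is a fixed cube $O$ on which $\kappa\circ f_0$ has one sign and is bounded away from zero. Take $J\asymp d$ cells. Retain those that lie in $O$ and contribute at most $n/d$ to $\mathbb E_QB$. By (20), the second requirement removes at most $Cd^2/n=o(d)$ cells.

On a retained cell, (4) gives $\int_Rw\,\mathrm dm\le Cn/d$. By (21) and Lemma 1(iii), there is $\tau$ with $\tau^2\asymp d/n$ such that
$$\tau^2\Big\|\sum_j\alpha_j\psi_j\Big\|_Q^2\le\sum_j\alpha_j^2,$$
where sums now run over retained cells. By Cauchy–Schwarz, the covariance of $Q$ minus $\tau^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite. We can therefore realize a draw from $Q$ as
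$$f=f_*+\tau\sum_j\xi_j\psi_j,$$
where the $\xi_j$ are independent standard normals and $f_*$ is an independent continuous Gaussian process. Jensen's inequality gives $\mathbb EB(f_*)\le Cd$.

*Skewing the auxiliary variables.* Fix a bounded odd function $h$, supported in $[-1,1]$, with $\mathbb E[\xi h(\xi)]=0$ and $\mathbb E[\xi^3h(\xi)]=6$. For small $\theta$, multiply the density of each $\xi_j$ by $1+\theta h$. Let $Q'$ be the resulting law of $f$.

The processes $Q'$ and $Q$ have the same mean and covariance. On any finite set of points, $\log(\mathrm dQ/\mathrm dP)$ is quadratic and so has the same expectation under both. Passing to the limit,
$$\mathrm{KL}[Q'\|P]-\mathrm{KL}[Q\|P]=\mathrm{KL}[Q'\|Q]\le Cd\theta^2.$$
The inequality follows from the chain rule: the divergence between the laws of $f$ is at most that between the laws of $(f_*,(\xi_j))$.

The bumps have disjoint supports. With $\psi=\sum_j\psi_j$, we therefore have exactly
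$$\mathbb E_{Q'}\Phi-\mathbb E_Q\Phi=\theta I,\qquad I=\int\mathbb E\big[h(\xi)\,b_x(f_*(x)+\tau\psi(x)\xi)\big]\,m(\mathrm dx).$$

*The size of $I$.* For $0\le u\le\tau$ and any real $t$,
$$\big|\mathbb E[h(\xi)b_x(t+u\xi)]-u^3b_x'''(f_0(x))\big|\le C\big(\tau^4+\tau^2\Delta_x(t,f_0(x))\big).$$
Indeed, $h$ is orthogonal to $1$, $\xi$ and $\xi^2$. If $|t-f_0(x)|\le1$, a third order expansion leaves an error of at most $C\tau^3(\tau+|t-f_0(x)|)$, and (2) applies. Otherwise $\Delta_x\ge c$, and a first order expansion with (4) bounds both terms by $C\tau^2\Delta_x$.

Integrating, and using $d\asymp n\tau^2$, we obtain
$$\big|I-\tau^3m(\psi^3b'''(f_0))\big|\le Cn\tau^4.$$
If all cells in $O$ were retained, $\psi$ would be deterministic. Then $m(\psi^3b'''(f_0))$ would have mean of modulus at least $cn$ and variance $O(n)$. Removing any $o(d)$ cells changes it by $o(n)$. Hence $|I|\ge cn\tau^3\ge cd\tau$ with high probability.

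Take $\theta=-c'\tau\operatorname{sign}(I)$ for a small constant $c'$. Then
$$F(Q)-F(Q')\ge|\theta||I|-Cd\theta^2\ge cd\tau^2\ge c\,d^2/n.$$
This proves the lower bound of Theorem 1. ∎

### 6.2 Optimizing the inducing points does not improve the rate

We move $Q$ in a direction that vanishes at the inducing points. The construction adapts the bump function argument for quadrature lower bounds (Bakhvalov, 1959).

Take $J$ cells with $\lambda M\le J\le2^D\lambda M$, where $\lambda$ is a large constant. The variables $N(\psi_j)$ are independent and centred. By (A1) and (6), they have variance of order $n/J$ and fourth moment $O((n/J)^2)$. The Paley–Zygmund inequality and independence show that, with probability tending to one, at least $2c_1J$ of them satisfy
$$|N(\psi_j)|\ge c_2\sqrt{n/J}.$$
The constants $c_1,c_2$ do not depend on $\lambda$.

Let $\lambda\ge1/c_1$, and consider any $Z$ with $|Z|\le M$. At least $c_1J$ of these cells have no point of $Z$ in their interior. Summing over those cells, put $v=\sum_j\operatorname{sign}(N(\psi_j))\psi_j$. Then $v$ vanishes on $Z$, and
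$$\|v\|_\infty\le1,\qquad\|v\|^2\le CJ^\beta,\qquad N(v)\ge c_1c_2\sqrt{nJ}.$$

Let $Q$ be any sparse approximation on $Z$ satisfying (20), and let $Q_t$ be its shift by $tv$, where $0\le t\le1$. The shift affects only $f^\perp$, which under $Q$ has its prior law and is independent of $f_Z$. So it adds exactly $\frac12t^2\|v\|^2$ to $\mathrm{KL}[Q\|P]$. Also,
$$\Phi(f+tv)-\Phi(f)=-tN(v)+t\,m\big((b'(f)-b'(f_0))v\big)+m(\Delta(f+tv,f)).$$
By (3), (4) and (20), the last two terms have expectations at most $Ct\sqrt{nd}$ and $Ct^2n$.

Since $J\ge\lambda d$, we can fix $\lambda$ so large that $C\sqrt{nd}\le N(v)/2$. Using $n=d^\beta\le J^\beta$, we obtain
$$F(Q)-F(Q_t)\ge ct\sqrt{nJ}-Ct^2J^\beta.$$
Take $t$ to be a small multiple of $\sqrt{nJ}/J^\beta$, a quantity that is at most one. The right side is then at least $cnJ^{1-\beta}\ge cnM^{-2\nu/D}$. The events used do not depend on $Z$ or $q$, so the bound holds for the infimum. Together with Theorem 1 and Section 5.2, this proves Theorem 2. ∎

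## 7 Examples

### 7.1 Cox processes in the plane

For the exponential kernel, $\nu=1/2$, the best Gaussian variational bound falls short of the log marginal likelihood by order $n^{1/3}$. For $\nu=1$ the gap has constant order. For $\nu=3/2$ it vanishes once $M\gg n^{2/3}$ and reaches its floor $n^{-1/5}$ at $M\asymp n^{4/5}$. Beyond that point, further inducing points improve the order only if $q$ is allowed to be non-Gaussian.

### 7.2 Classification with Matérn kernels

With either link, the Matérn-$3/2$ approximation can converge exactly when $D\le2$, and the Matérn-$5/2$ approximation exactly when $D\le4$. In higher dimensions even an inducing point at every input is insufficient. The lower bound of Theorem 1 also applies to the Gaussian processes returned by the Laplace method and by expectation propagation.

### 7.3 The squared exponential kernel

Proposition 5 uses the Matérn form of the kernel only through Lemma 1(i). The Hilbert space of the squared exponential kernel embeds continuously in every Sobolev space on $\Omega$, so that inequality holds for every $\beta>1$. Assumption (A2) holds, for example, when $f_0$ lies in this Hilbert space.

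A regular grid of $M$ points has $r(Z)\le(1+d)e^{-cM^{1/D}}$ for large $M$ (Wendland, 2005, Theorem 11.22). Hence $M=O(\log^Dn)$ gives $\mathcal K_M\le Cn^{-1+\epsilon}$ with high probability, for every $\epsilon>0$ and in all four models.

## 8 Conclusion

We have determined when sparse variational inference converges to the posterior process for four standard non-conjugate models with Matérn priors, and at what rate. The error has one part due to sparsity and another due to skewness. No Gaussian approximation avoids the second part, which vanishes only when $\nu>D/2$.

In the divergent range $\nu<D/2$ we have not proved a matching upper bound at a given $M$, nor one for $\mathcal K_\infty$ with the probit link. Our lower bounds concern the whole process and the marginal likelihood, so they are compatible with accurate predictions at individual points. Likelihoods that are not log-concave, such as the squared link Cox process of Lloyd et al. (2015), need a different argument.
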